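\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbf{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{On accompanying laws and the rate of convergence in the Darling--Erd\H{o}s limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accompanying laws of the form $K(x)n^{-\lambda(x)}$ are constructed for $M_n=\max_{k\le n}|S_k|/\sqrt k$, where $S_k$ are sums of independent copies of a random variable $X$ with zero mean and unit variance. For $2<p\le3$ they are shown to satisfy a Berry--Esseen inequality: once the Lyapunov fraction $E|X|^p/n^{p/2-1}$ is at most one, it bounds the uniform error, up to a factor depending on $p$ only. In the classical Gumbel limit the error decreases more slowly than $1/\log\log n$. When a moment of order greater than three is finite, the leading term of the error of the accompanying laws is found; its order is $\sqrt{\log\log n}/(\sqrt n\log n)$. The best exponent attainable by laws of this form is determined. It is positive if and only if some moment of order greater than two is finite.

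\emph{Keywords: Darling--Erd\H{o}s theorem, accompanying law, Berry--Esseen inequality, correction term, square root boundary}
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent copies of a random variable $X$ with $EX=0$ and $EX^2=1$. These two conditions are in force throughout. Put $S_k:=X_1+\dots+X_k$ and
\[
M_n:=\max_{1\le k\le n}\frac{|S_k|}{\sqrt k}.
\]
Assuming a finite third moment, Darling and Erd\H{o}s \cite{DE} proved that
\begin{equation}\label{DE}
\lim_{n\to\infty}P(a_nM_n-b_n\le y)=\Lambda(y):=\exp(-e^{-y}),
\end{equation}
where
\[
a_n=\sqrt{2\log\log n},\qquad b_n=2\log\log n+\tfrac12\log\log\log n-\tfrac12\log\pi .
\]
Einmahl \cite{Ein} showed that (\ref{DE}) is equivalent to $E[X^2;|X|>t]=o(1/\log\log t)$; for random vectors see \cite{DiE}. The convergence is extremely slow. If $W$ is a Wiener process, then $W(t)/\sqrt t$ is stationary in the time $\log t$, so $M_n$ resembles a maximum of only $\log n$ normal variables. For normal maxima the Gumbel approximation has logarithmic accuracy, \cite{Hall}, and here the logarithm is iterated, see Corollary \ref{gumbel}.

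Two lines of work give finer information on the law of $M_n$. In the first, the random walk is replaced by a Wiener process and the error is estimated, \cite{Nag1}, \cite{Sak1}. This cannot be done for the first sums, which are not close to normal and yet enter $M_n$ with the same weight as the others. In the second, the level $x$ is kept fixed, and $P(M_n\le x)$ is studied as the tail of the exit time from a parabola, \cite{Br}, \cite{GP}, \cite{DSTW}. This describes only the far left tail of the law, because $M_n$ is typically near $a_n$.

We follow the idea of Piterbarg and Scherbakova \cite{PS}, who propose to replace the Gumbel limit by \emph{accompanying laws}, as is done in the theory of summation. They show that this turns a logarithmic rate into a power rate for maxima of independent variables, and they state a result of the same kind for smooth stationary Gaussian processes; see also \cite{KR}, \cite{KPP}. In the Darling--Erd\H{o}s theorem summation and maximization occur together. It turns out that accompanying laws then have the accuracy of the central limit theorem itself.

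Let $\lambda(x)$ be the least eigenvalue of the problem
\begin{equation}\label{eig}
\psi''(z)-z\psi'(z)+2\lambda\psi(z)=0,\qquad \psi(-x)=\psi(x)=0 .
\end{equation}
Equivalently, it is the least positive root $\nu$ of Kummer's function ${}_1F_1(-\nu;\frac12;\frac{x^2}2)$. It decreases in $x$, and $\lambda(1)=1$, with $\psi(z)=1-z^2$. Define
\begin{equation}\label{An}
K(x):=\lim_{m\to\infty}m^{\lambda(x)}P(M_m\le x),\qquad
A_n(x):=\begin{cases}K(x)\,n^{-\lambda(x)},&x\ge1,\\ 0,&x<1.\end{cases}
\end{equation}
The exponent $\lambda$ is universal, while $K$ depends on the law of $X$ but not on $n$. We do not require an accompanying law to be monotone. Further, let $\chi_+$ and $\chi_-$ be the first strictly positive values of the walks $S_k$ and $-S_k$, and put
\[
\rho_\pm:=\frac{E\chi_\pm^2}{2E\chi_\pm},\qquad \rho:=\frac{\rho_++\rho_-}2 .
\]
These numbers are positive, and they are finite if $E|X|^3<\infty$.

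\begin{theorem}\label{main}
Let $EX=0$ and $EX^2=1$.
\begin{enumerate}
\item Let $E|X|^p<\infty$, where $2<p\le3$. Then the limit in (\ref{An}) exists for every $x\ge1$, and for all $n$ with $n^{p/2-1}\ge E|X|^p$,
\[
\sup_{x}|P(M_n\le x)-A_n(x)|\le C_p\,\frac{E|X|^p}{n^{p/2-1}},
\]
where $C_p$ depends on $p$ only.

\item Let $E|X|^q<\infty$ for some $q>3$. Then, as $n\to\infty$,
\[
\frac{\sqrt n\log n}{a_n}\left(P(a_nM_n-b_n\le y)-A_n\Big(\frac{b_n+y}{a_n}\Big)\right)\to-2\rho\,e^{-y}e^{-e^{-y}}
\]
uniformly in $y\in\mathbb R$.

\item Conversely, suppose that for some $\gamma>0$ and some real functions $\tilde K$, $\tilde\lambda$,
\begin{equation}\label{any}
\sup_{x\ge1}\big|P(M_n\le x)-\tilde K(x)\,n^{-\tilde\lambda(x)}\big|=O(n^{-\gamma}).
\end{equation}
Then $\gamma\le1/2$, and $E|X|^p<\infty$ for all $0<p<2+2\gamma$.
\end{enumerate}
\end{theorem}

For $p=3$, which is the original assumption of Darling and Erd\H{o}s, the first statement gives the error $CE|X|^3/\sqrt n$ with an absolute constant. None of the statements needs smoothness or symmetry of the law of $X$, and lattice laws are included.

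The first statement is proved in Section 2. Section 3 compares the results and the method with earlier work. The correction term is derived in Section 4, and the converse in Section 5. Three auxiliary propositions are proved in the Appendix.

\section{Accompanying laws and a Berry--Esseen inequality}

In this section $x\ge1$, $\lambda=\lambda(x)$, and positive constants $C,c$ depend on $p$ only. The standard normal density and distribution function are $\varphi$ and $\Phi$. Denote
\[
\delta:=p/2-1\in(0,1/2],\qquad \beta:=E|X|^p,\qquad B:=\lceil\beta^{1/\delta}\rceil ,
\]
so that $\beta\le B^\delta\le2\beta$. We shall move along the walk in blocks of $B$ steps, which makes the final bound linear in $\beta$. By the inequalities of Doob and Rosenthal,
\begin{equation}\label{ros}
E\max_{j\le m}|S_j|^p\le Cm^{p/2},\qquad m\ge B.
\end{equation}
Introduce the exit time and the distance to the boundary,
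\[
\tau:=\min\{k\ge1:|S_k|>x\sqrt k\},\qquad d(t,s):=x\sqrt t-|s|,\qquad d_k:=d(k,S_k).
\]
Put $Q_t:=P(\tau>t)$, so that $Q_n=P(M_n\le x)$. For a function $v(t,s)$ write
\[
\av{v}_k:=E[v(k,S_k);\tau>k].
\]

\subsection{Three solutions of the heat equation}

Let $\psi$ be the first eigenfunction of (\ref{eig}), with $\psi(0)=1$. Let $\kappa\psi$ be the orthogonal projection of the constant $1$ on $\psi$ in $L^2((-x,x),\varphi)$. Fix $n$, and for $|s|\le x\sqrt t$ define
\begin{align*}
h(t,s)&:=\kappa\,(t/n)^\lambda\,\psi(s/\sqrt t),&&t>0,\\
u(t,s)&:=P\big(|s+W(t'-t)|\le x\sqrt{t'}\text{ for all }t'\in[t,n]\big),&&0<t<n,\\
g(t,s)&:=u(t,s)-h(t,s),&&0<t<n.
\end{align*}
Each of these functions is even in $s$, solves $v_t+\frac12v_{ss}=0$, and vanishes when $d(t,s)=0$. We need bounds on their derivatives which are uniform in $x$ and decrease away from the boundary. Put $\omega(y):=(1+y)^{-3}$.

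\begin{definition}
Let $0<\ell\le\sqrt k/x$. A function $v\in\{h,u,g\}$ is $(\alpha,\ell)$-regular at time $k$ if, for $k\le t\le k+\ell^2$ and $|s|\le x\sqrt t$,
\[
|v(t,s)|\le\alpha,\qquad |\partial_s^jv(t,s)|\le\alpha\,\ell^{-j}\,\omega\big(d(t,s)/\ell\big),\quad j=1,\dots,4 .
\]
\end{definition}

\begin{proposition}\label{heat}
We have $0<\lambda\le\min(1,Cx\varphi(x))$ and $1\le\kappa\le1+C\lambda x$. As $x\to\infty$,
\begin{equation}\label{lam}
\lambda(x)=x\varphi(x)(1+O(x^{-2})),\qquad -\psi'(x)\sim x .
\end{equation}
Moreover, with $\ell_k:=\min\big(\sqrt k/x,\sqrt{(n-k)/2}\big)$, at time $k$:
\begin{itemize}
\item[(a)] $h$ is $\big(C(k/n)^\lambda,\sqrt k/x\big)$-regular;
\item[(b)] $u$ is $(C,\ell_k)$-regular, if $n/2\le k<n$;
\item[(c)] $g$ is $\big(C_\theta e^{-c_\theta x^2}(k/n)^{\lambda+1},\ell_k\big)$-regular, if $k\le(1-\theta)n$ and $0<\theta\le1/2$.
\end{itemize}
The positive constants $C_\theta,c_\theta$ depend on $\theta$ only.
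\end{proposition}

The proofs of this and the next proposition are in the Appendix.

\subsection{The walk near the boundary}

\begin{proposition}\label{flat}
For $m\ge1$, $y\ge\sqrt B$ and $z>0$, the walk $S$, and likewise $-S$, satisfies
\begin{gather}
\sup_aP(a\le S_m\le a+y)\le Cy/\sqrt m,\label{conc}\\
P\Big(\min_{j\le m}S_j\ge-y\Big)\le\frac{Cy}{\sqrt m},\qquad
P\Big(\min_{j\le m}S_j\ge-y,\ S_m\ge z\Big)\le\frac{Cy}z .\label{surv}
\end{gather}
\end{proposition}

From this we get a bound for a layer along the parabola. The factor $1/x$ in it will compensate for the growth of the derivatives with $x$.

\begin{proposition}\label{layer}
For $k\ge4$ and $y\ge\sqrt B$,
\[
P(\tau>k,\ d_k\le y)\le C\,Q_{k/4}\,\frac{y^2}{xk}.
\]
\end{proposition}

\begin{proof}
We may assume $y\le x\sqrt k/4$, since otherwise the bound is trivial. The two boundaries are treated alike, so let $\tau>k$ and $x\sqrt k-y\le S_k\le x\sqrt k$. Divide the steps after time $\lfloor k/4\rfloor$ into three consecutive groups, each of at least $k/8$ steps, with sums $Y_1,Y_2,Y_3$. Since $S_{\lfloor k/4\rfloor}\le x\sqrt k/2$, we have $Y_i\ge x\sqrt k/12$ for some $i$. Since $S_j\le x\sqrt k$ for $j\le k$, all partial sums of the third group, read backwards, are at least $-y$.

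For a given $i$, these two properties together have probability at most $Cx^{-2}y/\sqrt k$ if $i=1,2$, and at most $Cy/(x\sqrt k)$ if $i=3$. This follows from (\ref{surv}) and Chebyshev's inequality. They are independent of the event $\{\tau>k/4\}$. One of the first two groups has not yet been used. Conditioning on all other steps and applying (\ref{conc}) to this group, we get a further factor $Cy/\sqrt k$ from the restriction on $S_k$.
\end{proof}

\begin{proposition}\label{block}
Let $v$ be $(\alpha,\ell)$-regular at time $k\ge4$, with $\ell\ge\sqrt B$. Then for $1\le j\le B$,
\[
|\av{v}_{k+j}-\av{v}_k|\le C\alpha\,Q_{k/4}\,\frac{B}{xk}\Big(\frac B{\ell^2}\Big)^{\delta}.
\]
\end{proposition}

\begin{proof}
Put $Y:=S_{k+j}-S_k$, $Y^*:=\sqrt B+\max_{i\le j}|S_{k+i}-S_k|$ and $\eta:=Y^*/\ell$. The difference to be estimated equals $E[Z;\tau>k]$, where
\[
Z:=v(k+j,S_{k+j})\I_{\{\tau>k+j\}}-v-v_sY-\tfrac12v_{ss}\,(Y^2-j),
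\]
and functions without arguments are taken at $(k,S_k)$.

Let $d_k>2Y^*$. Then $\tau>k+j$, and by the heat equation
\begin{align*}
Z={}&v(k,S_k+Y)-v-v_sY-\tfrac12v_{ss}Y^2\\
&-\frac12\int_k^{k+j}\big(v_{ss}(t,S_k+Y)-v_{ss}\big)\,dt .
\end{align*}
All intermediate points have $d\ge d_k/2$. So Taylor's formula gives $|Z|\le C\alpha\,\omega(d_k/\ell)\min(\eta^2,\eta^3)$.

Let $d_k\le2Y^*$. Since $xB/\sqrt k\le\sqrt B$, we have $d_{k+j}\le3Y^*$. As $|v(t,s)|\le\alpha\min(1,d(t,s)/\ell)$, the first two terms of $Z$ are bounded by $C\alpha\min(1,\eta)$. The other two are bounded by $C\alpha\,\omega(d_k/\ell)(\eta+\eta^2)$.

Thus in both cases
\begin{equation}\label{Z}
|Z|\le C\alpha\min(1,\eta)\big(\eta^2\omega(d_k/\ell)+\I_{\{d_k\le2Y^*\}}\big).
\end{equation}
The variable $Y^*$ is independent of the first $k$ steps. Given $Y^*$, apply Proposition \ref{layer} with $y=2^i\ell$, $i\ge0$, to the first summand, and with $y=2Y^*$ to the second. We obtain
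\begin{equation}\label{EZ}
E[|Z|;\tau>k]\le C\alpha\,Q_{k/4}\frac{\ell^2}{xk}\,E\big[\eta^2\min(1,\eta)\big].
\end{equation}
By (\ref{ros}), the last expectation is at most $E\eta^p\le C(B/\ell^2)^{1+\delta}$.
\end{proof}

\subsection{Summation over blocks}

Denote $k_0:=\lceil4Bx^2\rceil$ and
\[
G_t:=(t/B)^\lambda Q_t,\qquad G_t^*:=1+\sup_{0<t'\le t}G_{t'},\qquad H_k:=(n/B)^\lambda\av{h}_k .
\]
The number $H_k$ does not depend on $n$. We apply Proposition \ref{block} to $h$, $g$ and $u$ in turn, each time using $x^{2\delta-1}\le1$.

A block starting at $k\ge k_0$ changes $H$ by at most $CG^*_{k/4}(B/k)^{1+\delta}$. Hence
\begin{equation}\label{sumh}
|H_l-H_k|\le CG^*_k\,(B/k)^\delta,\qquad k_0\le k\le l\le2k .
\end{equation}

Now let $n\ge4k_0$. By (c) with $\theta=1/2$,
\[
|\av{g}_{k_0}|\le Ce^{-cx^2}(k_0/n)^{\lambda+1}\le C(B/n)^{\lambda+1}.
\]
For $k_0\le k\le n/2$ we have $\ell_k\ge\sqrt{k/2}/x\ge\sqrt B$, so a block starting at $k$ changes $\av g$ by at most $CG^*_{n/2}(B/n)^{\lambda+1}(B/k)^\delta$. Hence
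\begin{equation}\label{sumg}
|\av{g}_l|\le CG^*_{n/2}\,(B/n)^{\lambda+1}(l/B)^{1-\delta},\qquad k_0\le l\le\lceil n/2\rceil .
\end{equation}

For $n/2\le k\le n-2B$ we have $\ell_k\ge\max\big(\sqrt B,\sqrt{(n-k)/2}/x\big)$, so a block starting at $k$ changes $\av u$ by at most $CQ_{n/8}(B/n)(B/(n-k))^\delta$. At $k=n-2B$, both $Q_k-Q_n$ and $Q_k-\av{u}_k$ lie between $0$ and $CQ_{n/8}B/n$. Indeed, to exit in the remaining time the walk, or the Wiener process, has to move by at least $d_k$. Its maximal displacement has second moment at most $8B$, and Proposition \ref{layer} applies. Hence
\begin{equation}\label{sumu}
|Q_n-\av{u}_l|\le CQ_{n/8}\,\frac Bn\Big(\frac{n-l}B\Big)^{1-\delta},\qquad n/2\le l\le n-2B .
\end{equation}

Take $l=\lceil n/2\rceil$ in the identity
\[
Q_n-\av{h}_n=(Q_n-\av{u}_l)+\av{g}_l+(\av{h}_l-\av{h}_n).
\]
The three estimates give
\begin{equation}\label{GH}
|G_n-H_n|\le CG^*_{n/2}\,(B/n)^\delta,\qquad n\ge4k_0 .
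\end{equation}

It remains to bound $G^*$. Since $\lambda\log(20x^2)\le C$, we have $(4k_0/B)^\lambda\le C$, and so $G^*_{4k_0}\le C$ and $H_{k_0}\le C$. By (\ref{sumh}) and (\ref{GH}), the numbers $z_i:=G^*_{2^ik_0}$ satisfy
\[
z_i\le C+C\sum_{j<i}2^{-j\delta}z_j .
\]
The discrete Gronwall inequality yields $G_t^*\le C$ for all $t$. Then (\ref{sumh}) shows that $H_k$ has a limit $H_\infty\le C$, and that
\begin{equation}\label{Hinf}
|H_k-H_\infty|\le C(B/k)^\delta,\qquad k\ge k_0 .
\end{equation}
Thus $|G_n-H_\infty|\le C(B/n)^\delta$ for $n\ge N:=4k_0$.

The same bound holds for $B\le n<N$. Indeed, by Kolmogorov's inequality,
\begin{equation}\label{kolm}
P(m<\tau\le2m)\le2x^{-2},
\end{equation}
and also $\lambda\le Cx^{-2}$ and $x^{-2}\le CB/N$. Therefore
\[
|G_n-G_N|\le C(Q_n-Q_N)+C\lambda\log\frac Nn\le C\,\frac BN\log\frac{2N}n\le C\,\frac Bn .
\]
Since $K(x)=B^\lambda H_\infty$, we have proved the following.

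\begin{theorem}\label{weighted}
Let $E|X|^p<\infty$, $2<p\le3$. For every $x\ge1$ the limit $K(x)$ exists, $K(x)\le C_pB^{\lambda(x)}$, and for all $n\ge B$,
\[
\big|P(M_n\le x)-K(x)\,n^{-\lambda(x)}\big|\le C_p\,(B/n)^{\lambda(x)+\delta}.
\]
\end{theorem}

For $x<1$ it follows that
\begin{equation}\label{small}
P(M_n\le x)\le P(M_n\le1)\le CB/n .
\end{equation}
As $B^\delta\le2\beta$, statement 1 of Theorem \ref{main} is established. The accuracy of the Gumbel approximation can now be read off from $A_n$.

\begin{corollary}\label{gumbel}
If $E|X|^p<\infty$ for some $p>2$, then for every $y$, as $n\to\infty$,
\[
P(a_nM_n-b_n\le y)-\Lambda(y)\sim e^{-y}\Lambda(y)\,\frac{(\log\log\log n)^2}{16\log\log n}.
\]
\end{corollary}

Indeed, we may take $p\le3$. Theorem \ref{weighted} at $n=\lceil x^{2/\delta}\rceil$, together with (\ref{kolm}), gives
\begin{equation}\label{K1}
K(x)=1+O(x^{-2}\log x),\qquad x\to\infty .
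\end{equation}
For $x=(b_n+y)/a_n$, relation (\ref{lam}) gives
\begin{equation}\label{lamn}
\lambda(x)\log n=e^{-y}\Big(1-(1+o(1))\frac{(\log\log\log n)^2}{16\log\log n}\Big),
\end{equation}
uniformly for bounded $y$. It remains to substitute these two relations in (\ref{An}).

\section{Relation to earlier results}

For a fixed $x$ and $E|X|^3<\infty$, the existence of the limit $K(x)$ is due to Breiman \cite{Br}. Greenwood and Perkins \cite{GP} proved regular variation of such exit probabilities under weaker assumptions. Denisov, Sakhanenko, Terveer and Wachtel \cite{DSTW} obtained exact asymptotics for a fixed one-sided square root boundary, by means of a space-time harmonic function. Theorem \ref{weighted} adds to Breiman's formula a power remainder which is uniform in the level. Because of this uniformity, it contains both Breiman's limit and, when a moment of order greater than two is finite, the limit (\ref{DE}).

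Nagaev \cite{Nag1} and Sakhanenko \cite{Sak1} proved the rate $n^{-1/2}$ for the probability that a rescaled walk stays between two Lipschitz curves. Their bound grows linearly with the Lipschitz constant. For the parabola it applies only after the first $m$ sums have been discarded, and it then gives an error of order $x/\sqrt m$. In Theorem \ref{main} all the sums are kept. We are not aware of an earlier uniform approximation of the law of $M_n$ with a power rate.

\begin{remark}
We have no closed formula for $K$, but it can be eliminated. Under the conditions of Theorem \ref{weighted}, for $B\le m\le n$,
\[
\sup_{x\ge1}\Big|P(M_n\le x)-\Big(\frac mn\Big)^{\lambda(x)}P(M_m\le x)\Big|\le C_p\frac{E|X|^p}{m^{p/2-1}} .
\]
So the law of a single $M_m$ determines the laws of all later maxima, with an error that does not grow with $n$.
\end{remark}

\begin{remark}
Several tools used here are known. Proposition \ref{block} is a form of Lindeberg's method. Evaluating a Brownian harmonic function along a killed walk, and splitting the path with a time reversal, are used by Denisov and Wachtel \cite{DW}. The use of a correlation inequality to prove (\ref{surv}) follows \cite{DSW}. The numbers $\rho_\pm$ are the boundary shifts of Siegmund's corrected diffusion approximation \cite{Sieg}. In Section 6.3 the curved boundary is frozen shortly before the exit, as in the nonlinear renewal theory of Lai and Siegmund \cite{LS}.
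\end{remark}

\section{Distributions with more than three moments}

Let $E|X|^q<\infty$, where we may assume $3<q\le4$. We use Section 2 with $p=3$. From now on constants may depend on the law of $X$. Write $L:=\log n$ and $A_n=A_n(x)$. We shall show that, uniformly in $x\ge1$,
\begin{equation}\label{star}
Q_n-A_n=-\frac{2\rho\,x\lambda A_n}{\sqrt n}+o\Big(\frac{a_n}{L\sqrt n}\Big).
\end{equation}
Statement 2 of Theorem \ref{main} follows from (\ref{star}), (\ref{small}) and the relation
\begin{equation}\label{unif}
\sup_{x\ge1}\Big|\frac L{a_n}\,x\lambda A_n-e^{-y}\Lambda(y)\Big|\to0,\qquad y=a_nx-b_n .
\end{equation}
For bounded $y$, (\ref{unif}) follows from (\ref{K1}) and (\ref{lamn}). For large $|y|$ both terms are uniformly small. For negative $y$ this is because $x\le2a_n$, $A_n\le Ce^{-\lambda L}$ and $\lambda$ is monotone. For positive $y$ it is because $x\lambda A_n\le Cx^2\varphi(x)$, and this bound eventually decreases.

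\subsection{Levels far from the centre}

We use the Fuk--Nagaev inequality \cite{FN} in its maximal form. It needs only two moments: for $z,r>0$,
\[
P\Big(\max_{j\le m}|S_j|>z\Big)\le mP(|X|>z/r)+2\,(erm/z^2)^r .
\]
Summing over dyadic intervals of time, we get for integers $n,J\ge1$
\begin{equation}\label{FN}
P(n<\tau\le2^Jn)\le\frac{4r^2}{x^2}\,E\Big[X^2;|X|>\frac{x\sqrt n}r\Big]+2J\Big(\frac{2er}{x^2}\Big)^r .
\end{equation}

Let $x>L$. Take $r=x$, $J=\lceil2x\rceil$ and $N=2^Jn\ge n^2$. Then $Q_n-Q_N=O(n^{1-q/2})$ by (\ref{FN}), and $Q_N-A_N=O(1/n)$ by Theorem \ref{weighted}. Also $A_n-A_N\le Cx\lambda=O(1/n)$. So (\ref{star}) holds for these $x$.

If $\lambda>3L^{-1}\log L$, then Theorem \ref{weighted} shows that both $Q_n-A_n$ and the main term of (\ref{star}) are $O(n^{-1/2}L^{-3})$. Hence we may assume that
\begin{equation}\label{range}
x\le L,\qquad \lambda\le3L^{-1}\log L .
\end{equation}
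In this range $x\to\infty$ uniformly.

\subsection{The correction term}

Let $R:=|S_\tau|-x\sqrt\tau$ be the overshoot; note that $0<R\le|X_\tau|$. Let $\partial v(k):=-v_s(k,x\sqrt k)$ be the inward derivative of $v$ at the boundary. We first carry the expansion of Proposition \ref{block} one order further.

\begin{proposition}\label{step}
Let $E|X|^q<\infty$, $3<q\le4$, and $x\ge2$. If $v$ is $(\alpha,\ell)$-regular at time $k\ge4$ and $\ell\ge\sqrt B$, then
\[
\av{v}_{k+1}-\av{v}_k=\frac{EX^3}6\av{v_{sss}}_k+\partial v(k)\,E[R;\tau=k+1]+O(\alpha k^{-1}\ell^{2-q}).
\]
\end{proposition}

\begin{proof}
Keep the notation of the proof of Proposition \ref{block}, with $j=1$, and put
\[
Z':=Z-\tfrac16v_{sss}\,(Y^3-3Y)-\partial v(k)\,R\,\I_{\{\tau=k+1\}} .
\]
We claim that, on $\{\tau>k\}$, $Z'$ satisfies (\ref{Z}) with an additional factor $\eta$. For $d_k>2Y^*$ this is Taylor's formula with one more term. For $d_k\le2Y^*$ and $\eta>1$ it holds term by term.

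Let $d_k\le2Y^*$ and $\eta\le1$. Then $|S_k|\ge x\sqrt k-2\ell>|Y|$, so $S_k$ and $S_{k+1}$ have the same sign. As $v$ is even, we may take it positive. We have $|\partial v(k+1)-\partial v(k)|\le C\alpha\ell^{-3}$. Hence, up to errors $O(\alpha\eta^2)$, the quantities
\[
v(k+1,S_{k+1})\I_{\{\tau>k+1\}},\qquad v,\qquad v_sY
\]
equal $\partial v(k)$ multiplied by $d_{k+1}^+$, $d_k$ and $-Y$ respectively. Also $R\,\I_{\{\tau=k+1\}}=d_{k+1}^-$, and the terms with $v_{ss}$ and $v_{sss}$ are $O(\alpha\eta^2)$. Therefore
\[
Z'=\partial v(k)\,(d_{k+1}-d_k+Y)+O(\alpha\eta^2)=O(\alpha\eta^2),
\]
because $d_{k+1}-d_k+Y=x(\sqrt{k+1}-\sqrt k)\le1/\ell\le\eta$. This proves the claim.

Now (\ref{EZ}) holds for $Z'$ with $E[\eta^3\min(1,\eta)]\le E\eta^q\le C\ell^{-q}$ in place of the last factor.
\end{proof}

Put $n_1:=\lceil nL^{-4}\rceil$ and $n_2:=\lceil nL^4\rceil$. The next proposition, proved in the Appendix, deals with the two main terms.

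\begin{proposition}\label{over}
Let $E|X|^q<\infty$, $q>3$. There is $c>0$ such that, uniformly in $1\le x\le L$, $n_1\le k\le l\le n_2$ and $z\ge0$,
\begin{gather}
P(\tau>l,\ S_k>z)-P(\tau>l,\ S_k<-z)=O(n^{-c}),\label{sym}\\
E[R;k<\tau\le l]=(\rho+o(1))\,P(k<\tau\le l)+O(n^{-c}).\label{ov}
\end{gather}
\end{proposition}

Fix $\theta\in(0,1/2)$ and put $m:=\lceil(1-\theta)n\rceil$. By (\ref{sumu}), (\ref{sumg}) and (\ref{Hinf}), each of $Q_n-\av{u}_{n-n_1}$, $\av{g}_{n_1}$ and $A_n-\av{h}_{n_2}$ is $O(n^{-1/2}L^{-2})$. Since $u=g+h$,
\begin{align}
Q_n-A_n={}&(\av{u}_{n-n_1}-\av{u}_m)+(\av{g}_m-\av{g}_{n_1})\nonumber\\
&-(\av{h}_{n_2}-\av{h}_m)+O(n^{-1/2}L^{-2}).\label{three}
\end{align}
Apply Proposition \ref{step} to every step of the three differences. By (\ref{range}), $(k/n)^\lambda\to1$ uniformly on $[n_1,n_2]$. At every step $\alpha\le C_\theta$ and $\ell\ge\sqrt n\,L^{-3}$. So the remainders add up to $O(n^{-1/2-c})$ for some $c>0$.

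The terms with $EX^3$ also add up to $O(n^{-1/2-c})$. Indeed, $v_{sss}$ is odd, so
\[
\av{v_{sss}}_k=\int_0^{x\sqrt k}v_{ssss}(k,z)\big(P(\tau>k,S_k>z)-P(\tau>k,S_k<-z)\big)\,dz ,
\]
which is $O(\alpha\ell^{-3}n^{-c})$ by (\ref{sym}).

Only the overshoot terms remain. By Theorem \ref{weighted}, for $n_1\le k\le l\le n_2$,
\[
P(k<\tau\le l)=(1+o(1))\,\lambda A_n\sum_{k\le j<l}\frac1j+O(n_1^{-1/2}).
\]
A nonnegative monotone weight is a positive combination of indicators of intervals. Hence (\ref{ov}) gives, for any such weight $w\le n^{-1/2}L^{C}$ on an interval $I\subset[n_1,n_2)$,
\[
\sum_{k\in I}w(k)\,E[R;\tau=k+1]=(\rho+o(1))\,\lambda A_n\sum_{k\in I}\frac{w(k)}k+O(n^{-1/2-c}).
\]
On the three ranges of $k$ in (\ref{three}), Proposition \ref{heat} gives
\begin{gather*}
|\partial u(k)|\le C\Big(\frac x{\sqrt n}+\frac1{\sqrt{n-k}}\Big),\qquad
|\partial g(k)|\le C_\theta e^{-c_\theta x^2}\frac{x\sqrt k}n,\\
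\partial h(k)=(1+o(1))\frac x{\sqrt k}.
\end{gather*}
Up to errors $O(n^{-1/2-c})$, the three differences therefore equal $x\lambda A_n/\sqrt n$ multiplied by
\[
O(\theta+1/x),\qquad o(1),\qquad 2\rho(1-\theta)^{-1/2}+o(1)
\]
respectively, where the constant in the first expression does not depend on $\theta$. By (\ref{unif}), $x\lambda A_n\le Ca_n/L$. Letting $n\to\infty$ and then $\theta\to0$, we obtain (\ref{star}). Statement 2 of Theorem \ref{main} is proved.

\subsection{Example. Bernoulli and normal summands}

The maximum of $e^{-y}\Lambda(y)$ is $1/e$. So, under the condition of statement 2,
\[
\sup_x|P(M_n\le x)-A_n(x)|\sim\frac{2\rho}{e}\cdot\frac{\sqrt{2\log\log n}}{\sqrt n\,\log n}.
\]
For the simple symmetric random walk $\chi_\pm=1$ and $\rho=1/2$. For normal summands $\rho=-\zeta(1/2)/\sqrt{2\pi}\approx0.583$, see \cite{Sieg}. For the simple walk, $M_n$ is thus approximated better than $S_n/\sqrt n$ is by the normal law, where the error has exact order $n^{-1/2}$.

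\section{A scale of power rates}

We now prove statement 3 of Theorem \ref{main}. Assume (\ref{any}), with no moments beyond the second. Fix $\varepsilon>0$ and take $x=n^\varepsilon$, $J=\lceil n^\gamma\rceil$. Apply (\ref{FN}) from time $1$, with a fixed $r>\gamma/(2\varepsilon)$ and $J+O(\log n)$ dyadic intervals. Since also $P(\tau=1)\le x^{-2}$, we get $Q_{2^Jn}\ge1/2$ for large $n$.

The numbers $\log Q_{2^in}$, $0\le i\le J$, thus lie in $[-\log2,0]$. By (\ref{any}) they differ from an affine function of $i$ by $O(n^{-\gamma})$, uniformly in $i$. The slope of this function must be $O(1/J)$, and hence
\[
Q_n-Q_{2n}=O(n^{-\gamma}).
\]
On the other hand, if $n<k\le2n$, $\tau>k-1$ and $|X_k|>3x\sqrt n$, then $\tau=k$. Therefore
\[
Q_n-Q_{2n}\ge\frac n2\,P(|X|>3n^{1/2+\varepsilon}).
\]
It follows that $P(|X|>t)=O(t^{-(2+2\gamma)/(1+2\varepsilon)})$. As $\varepsilon$ is arbitrary, all positive moments of order less than $2+2\gamma$ are finite.

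Suppose now that $\gamma>1/2$. Then a moment of order greater than three is finite, and (\ref{star}) holds. At $x=b_n/a_n$, the probabilities $Q_n$, $Q_{2n}$, $Q_{4n}$ tend to $1/e$, and (\ref{star}) gives
\[
\log Q_n-2\log Q_{2n}+\log Q_{4n}\sim-2\rho\,(1-2^{-1/2})^2\frac{a_n}{\sqrt n\log n}.
\]
By (\ref{any}) the left side is $O(n^{-\gamma})$, a contradiction. This completes the proof of Theorem \ref{main}.

Statements 1 and 3 together place every distribution with zero mean and unit variance on a scale of attainable rates.

\begin{corollary}
Let $p^*:=\sup\{p\ge2:E|X|^p<\infty\}$. The supremum of those $\gamma\ge0$ for which (\ref{any}) holds with some $\tilde K$ and $\tilde\lambda$ equals
\[
\min\Big(\frac{p^*}2-1,\ \frac12\Big).
\]
If $p^*>2$, the laws (\ref{An}) attain every smaller exponent.
\end{corollary}

\section{Appendix}

\subsection{Proof of Proposition \ref{heat}}

\emph{The first eigenfunction.} The function $\psi$ is even and positive in $(-x,x)$. By (\ref{eig}),
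\begin{equation}\label{int}
-\psi'(z)=\frac{2\lambda}{\varphi(z)}\int_0^z\psi\varphi .
\end{equation}
So $\psi$ decreases on $[0,x]$. By (\ref{eig}) it is concave there, whence $\psi(z)\ge1-z/x$. The integral of (\ref{int}) over $[1/2,x]$ is at most $1$, which gives $\lambda\le Cx\varphi(x)$. Next, (\ref{int}) gives for $0\le z\le x$
\begin{equation}\label{psi}
0\le1-\psi(z)\le\lambda\int_0^z\frac{dy}{\varphi(y)}\le\frac{C\lambda}{(1+z)\varphi(z)}\le Ce^{-x(x-z)/4}.
\end{equation}
Hence $\int_{-x}^x(1-\psi)\varphi\le C\lambda x$. This yields the bounds for $\kappa$, and also, in $L^2((-x,x),\varphi)$,
\begin{equation}\label{norm}
\|1-\kappa\psi\|\le\|1-\psi\|\le Cxe^{-x^2/4}.
\end{equation}
Moreover, $2\int_0^z\psi\varphi=1+O(e^{-cx^2})$ for $x/2\le z\le x$. Integrate (\ref{int}) over $[0,x]$ and use $\int_0^xdy/\varphi(y)=(1+O(x^{-2}))/(x\varphi(x))$. We get the first relation in (\ref{lam}). The second follows from (\ref{int}) at $z=x$.

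\emph{The spectral gap.} Let $f$ be any other even eigenfunction, with eigenvalue $\lambda'$. It is orthogonal to $\psi$, so it vanishes in $(0,x)$, as well as at $x$. Since $f'(0)=0$, Rolle's theorem gives a zero $z_0\in(0,x)$ of $f''$. Now $f''$ is a nonzero even solution of the differential equation (\ref{eig}) with parameter $\lambda'-1$, and $\psi$ has no zero in $[-z_0,z_0]$. By Sturm's comparison theorem, $\lambda'>\lambda+1$.

Let $P_T$ be the semigroup of the Ornstein--Uhlenbeck process $e^{-T/2}W(e^T)$ killed at $\pm x$. Its generator is $\frac12(\partial_z^2-z\partial_z)$, and
\[
g(t,s)=\big(P_T(1-\kappa\psi)\big)(s/\sqrt t),\qquad T=\log(n/t).
\]
The kernel of $P_T$ is bounded by the Mehler kernel. So, by the Cauchy--Schwarz inequality, for $T_0>0$ and any $f\in L^2$,
\[
|P_{T_0}f(z)|\le(1-e^{-2T_0})^{-1/4}\exp\Big(\frac{z^2}{2(1+e^{T_0})}\Big)\|f\| .
\]
Take $f=P_{T-T_0}(1-\kappa\psi)$. The function $1-\kappa\psi$ is even and orthogonal to $\psi$, and $2(1+e^{T_0})>4$. Hence the gap and (\ref{norm}) give
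\begin{equation}\label{gbound}
|g(t,s)|\le C_\theta e^{-c_\theta x^2}(t/n)^{\lambda+1},\qquad t\le(1-\theta/4)n .
\end{equation}

\emph{Oscillation.} We claim that in each of the cases (a)--(c), with $\alpha$ and $\ell$ as stated there, some constant $v_0$ with $|v_0|\le\alpha$ satisfies
\begin{equation}\label{osc}
|v(t,s)-v_0|\le\alpha\,\omega(d/\ell),\qquad k\le t\le k+\tfrac32\ell^2,\quad d=d(t,s)\ge0 .
\end{equation}
Note that $t\le5k/2$ here.

In case (a) take $v_0=(k/n)^\lambda$. By (\ref{psi}), $|h/v_0-1|\le C\lambda x+Ce^{-cd/\ell}$. This is enough, since $d/\ell\le2x^2$.

In case (b) take $v_0=1$. Up to time $n$ the boundary recedes with speed at least $x/(2\sqrt n)$, so
\[
1-u(t,s)\le2\min\big(e^{-xd/\sqrt n},\,e^{-d^2/(2(n-k))}\big)\le C\omega(d/\ell).
\]

In case (c) take $v_0=0$. Here $t\le(1-\theta/4)n$ and $d/\ell\le C_\theta x^2$, so (\ref{osc}) follows from (\ref{gbound}) with a smaller $c_\theta$.

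\emph{Derivatives.} Let $k\le t\le k+\ell^2$ and $s\ge0$. If $d(t,s)\ge\ell$, apply the interior derivative estimates for the heat equation to $v-v_0$ on $[t,t+\ell^2/2]\times[s-\ell/2,s+\ell/2]$. On this rectangle $d\ge d(t,s)/2$, so (\ref{osc}) gives the required bounds.

If $d(t,s)\le\ell$, pass to the variables $t'=(t-k)/\ell^2$ and $y=(x\sqrt t-s)/\ell$. On $[0,3/2]\times[0,2]$ we have
\[
v_{t'}+\tfrac12v_{yy}+\frac{x\ell}{2\sqrt{k+\ell^2t'}}\,v_y=0,\qquad v|_{y=0}=0,\qquad |v|\le2\alpha .
\]
Since $\ell\le\sqrt k/x$, the drift and each of its derivatives are bounded by absolute constants. The local Schauder estimate up to the boundary, \cite[Chapter IV, Theorem 10.1]{LSU}, then bounds the first four $y$-derivatives on $[0,1]^2$ by $C\alpha$. Enlarging $\alpha$ by a constant factor completes the proof.

\subsection{Proof of Proposition \ref{flat}}

Let $\tilde X=X_1-X_2$. By Esseen's concentration inequality, \cite[Chapter 2]{Pet}, the left side of (\ref{conc}) is at most $Cy\,(mE\min(\tilde X^2,y^2))^{-1/2}$. If $y/\sqrt B$ exceeds a suitable constant, then
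\[
E\min(\tilde X^2,y^2)\ge2-8\beta y^{-2\delta}\ge1 .
\]
This proves (\ref{conc}) for such $y$, and by monotonicity for all $y\ge\sqrt B$.

Now put $f(z):=z^++B^{\delta/2}(z^+)^{1-\delta}$. For $z>0$ we have $E(z+X)^+\le z+\beta z^{-1-2\delta}$. By concavity,
\begin{align*}
((z+X)^+)^{1-\delta}\le{}&z^{1-\delta}+(1-\delta)z^{-\delta}X\\
&-cz^{-1-\delta}X^2\I_{\{|X|\le z\}}+z^{-\delta}|X|\I_{\{|X|>z\}} .
\end{align*}
Since $\beta\le B^\delta$, it follows that
\[
Ef(z+X)-f(z)\le B^{\delta/2}z^{-1-\delta}\big(-c+(\sqrt B/z)^\delta+C(\sqrt B/z)^{2\delta}\big).
\]
This is negative for $z\ge z_0$, where $z_0$ is a large constant multiple of $\sqrt B$.

Let $\nu:=\min\{j:S_j<-y\}$. Then $f(z_0+y+S_{j\wedge\nu})$ is a nonnegative supermartingale, and so
\[
E[S_m^+;\nu>m]\le f(z_0+y)\le Cy .
\]
Markov's inequality gives the second bound in (\ref{surv}). Both $S_m^+$ and $\I_{\{\nu>m\}}$ are increasing functions of the independent steps, so the Harris inequality gives $P(\nu>m)\,ES_m^+\le Cy$. For $m\ge B$, (\ref{ros}) and H\"older's inequality yield $ES_m^+=\frac12E|S_m|\ge c\sqrt m$, and the first bound follows. For $m<B$ it is trivial.

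\subsection{Proof of Proposition \ref{over}}

Call a quantity \emph{negligible} if it is $O(n^{-c})$ for some $c>0$, uniformly in the parameters. Call an event negligible if its probability is.

\emph{Symmetry.} By Sakhanenko's theorem \cite{Sak2}, for every $m$ the walk can be coupled with a Wiener process so that
\[
E\max_{j\le m}|S_j-W(j)|^3\le CmE|X|^3 .
\]
Apply this independently to the first $k_1:=\lceil n^{0.9}\rceil$ steps and to the remaining steps up to $n_2$. The increments of $W$ after $k_1$ are then independent of both paths before $k_1$. Outside a negligible event, $|S_j-W(j)|\le n^{0.4}\le n^{-0.05}\sqrt j$ for $k_1\le j\le n_2$.

If $V$ is the maximum of the moduli of finitely many jointly Gaussian standard normal variables, then
\[
\sup_aP(|V-a|\le\varepsilon)\le4\varepsilon(EV+1),
\]
see \cite[Corollary 2.1]{CCK}. For at most $n_2$ variables, $EV\le C\sqrt L$. Hence $P(\tau>l,\pm S_k>z)$ differs negligibly from
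\[
P\Big(\tau>k_1,\ \max_{k_1<j\le l}|W(j)|/\sqrt j\le x,\ \pm W(k)>z\Big).
\]
Reflect $W$ after its first zero following $k_1$. This zero precedes $n_1$ with probability $1-O(\sqrt{k_1/n_1})$, and in that case the reflection interchanges the two events. This proves (\ref{sym}).

As a consequence,
\begin{equation}\label{side}
P(k<\tau\le l,\ \pm S_\tau>0)=\tfrac12P(k<\tau\le l)+O(n^{-c}).
\end{equation}
To see this, take $\varepsilon>0$ smaller than the exponent in (\ref{sym}), and cut $(k,l]$ into $O(n^\varepsilon L^4)$ intervals $(k',l']$ of length at most $n^{1-\varepsilon}$. If $k'<\tau\le l'$, then $S_\tau$ and $S_{k'}$ have the same sign, unless the walk moves by $\sqrt{n_1}$ within the interval. By (\ref{ros}) this has probability $O(n^{-3\varepsilon/2}L^6)$. Now apply (\ref{sym}) with $z=0$ to the pairs $(k',k')$ and $(k',l')$, and sum over the intervals.

\emph{Moments of overshoots.} If $\tau=j+1$, then $d_j\le|X_{j+1}|$. So Proposition \ref{layer} gives
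\begin{equation}\label{ui}
P(\tau=j)\le C/j,\qquad E[R^{q-2};n_1<\tau\le n_2]\le CL .
\end{equation}

Let $R_\pm(y)$ be the overshoot of the walk $\pm S$ at its first passage strictly above the constant level $y\ge0$. By \cite{Don}, $E\chi_\pm^{q-1}<\infty$. We use the following consequences of the renewal theorem, see \cite[Chapters V and VIII]{Asm}.
\begin{itemize}
\item We have $\sup_yER_\pm(y)^{q-2}<\infty$.
\item If $X$ is not concentrated on any lattice $\Delta\mathbb Z$, then $R_\pm(y)$ converges to a continuous law as $y\to\infty$, and $ER_\pm(y)\to\rho_\pm$.
\item If $X\in\Delta\mathbb Z$ with $\Delta$ maximal, then $ER_\pm(y)\to\rho_\pm+\Delta/2$ along $y\in\Delta\mathbb Z$.
\end{itemize}
Since $q-2>1$, H\"older's inequality shows that negligible events contribute negligibly to all the mean overshoots below.

\emph{Entering a layer.} We use two choices of a width $D$ and a duration $J$:
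\[
\text{(I)}\ \ D=n^{0.1},\ J=\lceil n^{0.25}\rceil;\qquad
\text{(II)}\ \ D=n^{0.26},\ J=\lceil n^{0.54}\rceil .
\]
In $J$ steps after time $n_1$ the boundary rises by at most $\xi:=xJ/\sqrt{n_1}$. Here $\xi\to0$ in case (I), and $\xi=O(n^{0.05})$ in case (II). Put
\[
\sigma:=\min\{j\ge k:d_j\le D\},\qquad \mathcal E:=\{\tau>k,\ \sigma\le l,\ d_\sigma\ge D/2\}.
\]
The event $\mathcal E$ is determined by the path up to time $\sigma$, and $\tau>\sigma$ on it. We show that it differs negligibly from $\{k<\tau\le l\}$.

The event $\{\tau>k,\sigma=k\}$ is negligible by Proposition \ref{layer}. Suppose that $\sigma=j+1>k$ and $d_\sigma<D/2$, and put $y=|X_{j+1}|$. Then $y>D/2$. For one of the two signs, $\pm S_j$ lies in $[x\sqrt j-D-y,\,x\sqrt j-D]$, and $\pm(S_j-S_i)\ge-y$ for $k\le i\le j$. Apply (\ref{conc}) to $S_k$, and (\ref{surv}) to the reversed steps between $k$ and $j$. The total probability over $j<l$ is at most
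\[
\sum_{k\le j<l}\frac{CE[X^2;|X|>D/2]}{\sqrt{k(j-k+1)}}\le\frac{CL^4}D .
\]
Thus $\{k<\tau\le l\}\setminus\mathcal E$ is negligible.

Conversely, on $\mathcal E$ consider the new walk $S_i':=\operatorname{sgn}(S_\sigma)(S_{\sigma+i}-S_\sigma)$. By (\ref{surv}), it fails to exceed $2D$ within $J$ steps with conditional probability $O(D/\sqrt J)$. It reaches $-|S_\sigma|$ within $J$ steps with conditional probability $O(J/n_1)$. Outside these negligible events, $\tau\le\sigma+J$ and $S_\tau$ has the sign of $S_\sigma$. Moreover, $\tau-\sigma$ then lies between the passage times of $S'$ over the levels $d_\sigma$ and $d_\sigma+\xi$. Finally, $\{l<\tau\le l+J\}$ is negligible by (\ref{ui}). So $\mathcal E\setminus\{k<\tau\le l\}$ is negligible too, and (\ref{side}) gives
\begin{equation}\label{Eside}
P(\mathcal E,\ \pm S_\sigma>0)=\tfrac12P(k<\tau\le l)+O(n^{-c}).
\end{equation}

\emph{The non-arithmetic case.} Use choice (I). Let $R'$ and $R''$ be the overshoots of $S'$ over $d_\sigma$ and $d_\sigma+\xi$. On $\mathcal E$, outside a negligible event, there are two possibilities. Either the exit occurs at the passage over the upper level, and then $|R-R''|\le\xi$. Or it occurs earlier, and then $R\le\xi$ and $R'\le\xi$. Hence
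\[
|R-R''|\le\xi+R''\,\I_{\{R'\le\xi\}} .
\]
Condition on the path up to $\sigma$, and recall that $d_\sigma\ge D/2\to\infty$ and $\xi\to0$. By the renewal facts above, the conditional mean of the right side tends to $0$, and that of $R''$ tends to $\rho_\pm$ according to the sign of $S_\sigma$. Both limits are uniform on $\mathcal E$. With (\ref{Eside}) this proves (\ref{ov}).

\emph{The arithmetic case.} Replacing the boundary by the step function $\Delta\lfloor x\sqrt j/\Delta\rfloor$ does not change $\tau$. Let $R^\circ$ be the overshoot over this step function. With $\{\cdot\}$ denoting the fractional part,
\[
R=R^\circ-\frac\Delta2-\Delta f(\tau),\qquad f(t):=\Big\{\frac{x\sqrt t}\Delta\Big\}-\frac12 .
\]
Use choice (I) first. The step function has $O(x\sqrt{n_2})$ jumps up to time $n_2$. By (\ref{ui}), the event that $\tau\in(k,l]$ falls within $J$ steps of a jump is negligible. Outside negligible events, $R^\circ$ is therefore the overshoot of $S'$ over a constant level in $\Delta\mathbb Z$. This level is known at time $\sigma$ and is at least $D/2-\Delta$. So (\ref{ov}) holds for $R^\circ-\Delta/2$ in place of $R$.

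It remains to show that $E[f(\tau);k<\tau\le l]$ is negligible. Use choice (II), for which $\tau-\sigma$ is spread over many periods of $f$. Condition on a path up to $\sigma$ which belongs to $\mathcal E$, and put
\[
F(t):=2\big(1-\Phi(d_\sigma/\sqrt t)\big).
\]
Nagaev \cite{Nag2} proved that, when the third moment is finite,
\[
\sup_{z\ge0}\Big|P\Big(\max_{i\le j}S_i>z\Big)-2\big(1-\Phi(z/\sqrt j)\big)\Big|\le\frac C{\sqrt j}.
\]
Apply this to $S'$ at the levels $d_\sigma$ and $d_\sigma+\xi$ when $j\ge D$, and apply Kolmogorov's inequality when $j<D$. We find that on $[0,J]$ the conditional distribution function of $\tau-\sigma$ differs from $F$ by
\[
O(D^{-1/2}+\xi/D+J/n_1)=O(n^{-0.13}).
\]
The variation of $f$ on $[\sigma,\sigma+J]$ is $O(n^{0.05})$, and the conditional probability that $\tau-\sigma>J$ is negligible. Hence the conditional mean of $f(\tau)$ differs negligibly from
\[
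\int_0^Jf(\sigma+t)F'(t)\,dt .
\]
Integrals of $f$ over subintervals of $[0,2n_2]$ are $O(\sqrt{n_2})$, while $F'$ has supremum and total variation $O(D^{-2})$. Integration by parts bounds the last integral by $C\sqrt{n_2}\,D^{-2}=O(n^{-0.02}L^2)$. This is negligible, and (\ref{ov}) is proved.

\end{document}
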